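# On the Limits of the Contraction Principle in Discounted Dynamic Programming with Unbounded Returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much can be gained by replacing the norm of Matkowski and Nowak (2011) with another metric. Suppose that the Bellman operator is an $\alpha$-contraction for a complete metric on a vector space of functions. Assume that the space contains a positive bound on the return, that its nonnegative cone is closed, and that the metric either is translation invariant or gives the same coefficient when any member of the space is added to the return. We prove that, for every $\gamma\in(\alpha,1)$, the operator is then a $\gamma$-contraction for a weighted supremum norm. For continuous models on a locally compact, $\sigma$-compact state space, we also characterize the transition laws for which the Bellman operator is a contraction on all continuous functions, in a complete metric for uniform convergence on compact sets. Two examples give pairs of local contractions that are not simultaneously contractions in any metric.

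**Key words:** Bellman equation, local contraction, weighted norm, remetrization, stochastic optimal growth

**JEL Classification Numbers:** C61, C62, D90

## 1. Introduction

With bounded returns, the Bellman equation of a discounted decision process is solved by Banach's principle in the supremum norm, see Blackwell (1965). With unbounded returns one needs another way of measuring distance. The classical choice is a weighted supremum norm, as in Wessels (1977), Boyd III (1990) and Hernández-Lerma and Lasserre (1999). Rincón-Zapatero and Rodríguez-Palmero (2003) proposed instead to combine countably many seminorms into one metric. Matkowski and Nowak (2011) showed that one of the proposed metrics fails, and constructed norms that work.[^1] They regarded the resulting method as different in kind from that of weighted norms. Another repair appears in Rincón-Zapatero and Rodríguez-Palmero (2009). Martins-da-Rocha and Vailakis (2010) and Rincón-Zapatero (2024) work directly with families of pseudometrics, and the latter paper compares several of these methods.

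[^1]: We follow the numbering of results in the working paper version, MPRA Paper 12215 (2008).

The converse results known to us are of two types. The first characterizes the existence of a weight by a spectral radius condition, see van Hee and Wessels (1978) and Lemma 3.6 in Peng et al. (2026). It leaves open whether some other metric could succeed where all weights fail. The second, due to Bessaga (1959) and Meyers (1967), builds a metric for a single map whose fixed point is already known. Such a metric depends on the map, and hence on the return.

Here we prove lower bounds that hold for all metrics satisfying mild structural conditions. In Section 2 we strengthen the counterexample of Matkowski and Nowak from one metric to every metric, at the price of using two operators. Section 3 contains two fixed point lemmas. Section 4 gives the main result, stated in the abstract: under the conditions listed there, a complete metric improves on weighted norms neither in the returns it can handle nor in the infimum of the contraction coefficients. For nonnegative returns and metrics that are complete on an additive set of nonnegative functions, no relation between the metric and pointwise convergence is assumed. We also show that, for two basic classes of transition laws, the spaces of Matkowski and Nowak contain every such set.

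Section 5 determines when no growth restriction is needed in a continuous model. This happens exactly when the state space has a compact exhaustion along which every transition moves one step inward. Section 6 applies the results to the two growth models of Matkowski and Nowak.

## 2. Local contractions: two counterexamples

We write $N=\{1,2,\dots\}$. An *$\alpha$-contraction* is a self-map of a metric space that is Lipschitz with a constant $\alpha\in(0,1)$. Let $X$ be the union of an increasing sequence of nonempty sets $K_j$. For a real function $\phi$ on $X$ put $\|\phi\|_H:=\sup_{x\in H}|\phi(x)|$ and $\|\phi\|_j:=\|\phi\|_{K_j}$. An operator $T$ is a *$k$-local contraction* with constants $\beta_j<1$ if

$$\|T\phi-T\psi\|_j\le\beta_j\|\phi-\psi\|_{j+k}\quad\text{for all } j. \tag{1}$$

Given $c>1$ and an increasing unbounded sequence $m=\{m_j\}$ of positive numbers, Matkowski and Nowak consider the space $F_m(X)$ of (continuous or measurable) functions with finite norm

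$$\|\phi\|:=\sum_{j}\frac{\|\phi\|_j}{m_jc^j}. \tag{2}$$

If $\beta_j=\beta$ for all $j$, then $T$ is Lipschitz for (2). The constant is $\beta$ when $k=0$, and $\beta c\sup_j m_{j+1}/m_j$ when $k=1$.

Both this construction and that of Rincón-Zapatero and Rodríguez-Palmero (2009) require $\sup_j\beta_j<1$, and both restrict the growth of the functions. We show that neither requirement can be removed if the metric is to serve even two operators. In both examples $X$ is countable and discrete and each $K_j$ is finite, so the space $C(X)$ of continuous functions consists of all real functions.

**Example 1:** (*Constants tending to one*) Let
$$X=\{(i,t): i\ge2,\ 0\le t\le i+2\},\qquad K_j=\{(i,t)\in X: i\le j\}\quad(j\ge2),$$
where $i,t$ are integers, and let $\beta_i=2^{-1/(i+3)}$. Put $e(i,t)=0$ for $t\in\{1,i+2\}$ and $e(i,t)=1$ for $2\le t\le i+1$. For $\varepsilon\in\{0,1\}$ define

$$T_\varepsilon\phi(i,0):=\beta_i\phi(i,i+2)+(1-\beta_i)\varepsilon,$$

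$$T_\varepsilon\phi(i,t):=\begin{cases}\beta_i\phi(i,t-1)&\text{if }\varepsilon=e(i,t),\\0&\text{otherwise,}\end{cases}\qquad 1\le t\le i+2.$$

Both operators map $G=\{\phi:0\le\phi\le1\}$ into itself and are 0-local contractions with constants $\beta_j$. We claim that *no metric on $G$ makes both $T_0$ and $T_1$ contractions.*

Fix $j\ge2$ and put $W_\varepsilon:=T_0T_1^jT_0T_\varepsilon$, a composition of $j+3$ operators. Every function in the range of $T_1$ vanishes at the points $(i,i+2)$. Hence every function in the range of $T_1^2$ equals $1-\beta_i$ at $(i,0)$. Applying $T_0$ gives, for all $\phi$ and $i$,

$$W_\varepsilon\phi(i,0)=0,\qquad W_\varepsilon\phi(i,1)=\beta_i(1-\beta_i),\qquad W_\varepsilon\phi(i,t)=0\quad(2\le t\le i+1).$$

To find $W_\varepsilon\phi(i,i+2)$, read the indices in $W_\varepsilon$ from the left and compare them with $e(i,i+2),e(i,i+1),\dots,e(i,1)$. The first list begins with a zero, $j$ ones and a zero. The second consists of a zero, $i$ ones and a zero. If $i\ne j$ the lists disagree, and the value is $0$. If $i=j$, then with $\lambda:=(1-\beta_j)/\beta_j\in(0,1)$,

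$$W_\varepsilon\phi(j,j+2)=\beta_j^{\,j+2}\,T_\varepsilon\phi(j,0)=\tfrac12\big(\phi(j,j+2)+\varepsilon\lambda\big).$$

For $s\in[0,1]$ let $\eta_s\in G$ equal $\beta_i(1-\beta_i)$ at each point $(i,1)$, equal $s\lambda$ at $(j,j+2)$, and vanish elsewhere. We have shown that

$$W_\varepsilon\eta_s=\eta_{(s+\varepsilon)/2}. \tag{3}$$

Suppose that $T_0$ and $T_1$ are $\alpha$-contractions for a metric $d$. By (3),

$$d(\eta_0,\eta_1)\le d(W_0\eta_0,W_0\eta_1)+d(W_1\eta_0,W_1\eta_1)\le2\alpha^{j+3}d(\eta_0,\eta_1).$$

Since $\eta_0\ne\eta_1$, we obtain $\alpha\ge\beta_j$ for every $j$. This is impossible, because $\beta_j\to1$.

**Example 2:** (*A common constant, but no growth restriction*) Fix any $\beta\in(0,1)$. Let $X=\{0\}\cup N\cup\{j':j\in N\}$ and $K_j=\{0,1,\dots,j,1',\dots,j'\}$, and write $0':=0$. Put $T_0\phi(0)=T_1\phi(0):=\beta\phi(0)$ and, for $j\in N$,

$$T_0\phi(j):=\beta\Big(2^{-j}\phi(0)+\sum_{i=1}^j2^{-i}\phi(i)\Big),\qquad T_0\phi(j'):=-1+\beta\phi(0),$$

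$$T_1\phi(j):=\beta\max\{\phi(j),\phi(j')\},\qquad T_1\phi(j'):=\beta\phi((j-1)').$$

These are the Bellman operators of two decision processes with bounded returns and at most two actions. Each $K_j$ is absorbing, so both are 0-local contractions with constant $\beta$. We claim that *if $T_0$ is a contraction for a metric $d$ on $C(X)$, then $T_1$ is not even continuous for $d$.*

Let $G$ be the set of all $\phi\le0$ with $\phi(0)=0$ and $\phi(i')=-1$ for $i\in N$. Let $\theta\in G$ vanish on $N$. Then $T_0G\subset G$ and $T_0\theta=\theta$. For some $j\in N$,

$$\inf\{\phi(j):\phi\in G,\ d(\phi,\theta)\le j\}=-\infty.$$

Otherwise we could choose $\phi\in G$ with $\phi(j)$ below this infimum for every $j$, and $d(\phi,\theta)$ would exceed every $j$.

Fix such a $j$. Choose $\phi_n\in G$ with $d(\phi_n,\theta)\le j$ and $\phi_n(j)\le-(2^j/\beta)^n$, and put $\psi_n:=T_0^n\phi_n$. Since $T_0$ is a contraction, $d(\psi_n,\theta)\to0$. For $\phi\in G$ and $i\ge j$ we have $T_0\phi(i)\le\beta2^{-j}\phi(j)$. Therefore $\psi_n(i)\le-1$ for all $i\ge j$.

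All the functions $T_1^t\psi_n$ are nonpositive. Moreover $T_1^t\psi_n(i')$ equals $0$ for $i\le t$ and $-\beta^t$ for $i>t$. Taking $t=j-1$ gives $T_1^j\psi_n(i)=0$ for $i<j$. For $i\ge j$, induction gives $T_1^t\psi_n(i)=-\beta^t$ for $1\le t\le j$. Thus $T_1^j\psi_n$ does not depend on $n$. It differs from $T_1^j\theta$, which vanishes at $j$. So $T_1^j$ is discontinuous at $\theta$, and the claim follows.

**Remark 1:** Two operators are needed. Bessaga (1959) proved that if every iterate of a self-map of a set has exactly one fixed point, then the map is a contraction for some complete metric. This applies to each of the four operators above separately. The chain inequality at the end of Example 1 is a familiar device in the metrization of iterated function systems, see Kameyama (2000) and Banakh et al. (2015).

## 3. Fixed points on additive sets of functions

Let $S$ be a nonempty set of functions $X\to[0,\infty)$ that is closed under addition. Let $d$ be a complete metric on $S$, let $T:S\to S$, and let $\alpha\in(0,1)$. We use the following condition.

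**B($\alpha$):** There is $L\ge1$ such that, for all $\phi,\psi,g\in S$ and $n\in N$,

$$d(T^n\phi,T^n\psi)\le L\alpha^nd(\phi,\psi), \tag{4}$$

$$d(g+T\phi,\,g+T\psi)\le L\,d(\phi,\psi). \tag{5}$$

Inequality (4) holds for $\alpha$-contractions. With a suitable $\alpha$ it also holds for Lipschitz maps with a contracting iterate, as in Denardo (1967). Inequality (5) follows from (4) when $d$ is translation invariant. It also holds when all the maps $\phi\mapsto g+T\phi$ are contractions. Together, (4) and (5) give

$$d(g+T^n\phi,\,g+T^n\psi)\le L^2\alpha^{n-1}d(\phi,\psi),\qquad n\in N. \tag{6}$$

By (4), $T$ has a unique fixed point $v^*\in S$.

**Lemma 1:** *Assume* **B($\alpha$)**. *Let $g\in S$, and let $n,k\in N$ satisfy $kL^2\alpha^{n-1}<1$. Then there is $\zeta\in S$ such that*

$$\zeta=g+kT^n\zeta. \tag{7}$$

**Proof:** The map $\Phi\phi:=g+kT^n\phi$ sends $S$ into itself. Given $\phi,\psi\in S$, put

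$$\chi_i:=g+iT^n\phi+(k-i)T^n\psi,\qquad 0\le i\le k.$$

Then $\chi_0=\Phi\psi$ and $\chi_k=\Phi\phi$. For $i<k$ the function $g_i:=g+iT^n\phi+(k-1-i)T^n\psi$ belongs to $S$, and

$$\chi_{i+1}=g_i+T^n\phi,\qquad\chi_i=g_i+T^n\psi.$$

By (6) and the triangle inequality, $d(\Phi\phi,\Phi\psi)\le kL^2\alpha^{n-1}d(\phi,\psi)$. Banach's principle gives a fixed point of $\Phi$. □

The next lemma turns bounds in $d$ into pointwise bounds. Its proof adapts the classical argument that positive functionals on a Banach lattice are continuous, see Aliprantis and Border (2006). Define

$$B_r:=\{g\in S:d(g+v^*,v^*)\le r\},\qquad r\in N.$$

These sets increase to $S$. A supremum over an empty $B_r$ is taken to be zero.

**Lemma 2:** *Assume* **B($\alpha$)** *and let $T$ be order preserving. Let $H\subset X$ be a nonempty set on which every member of $S$ is bounded. Then, for every $r$,*

$$\sup_{g\in B_r}\|T^ng\|_H<\infty\quad\text{for all sufficiently large } n.$$

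**Proof:** Suppose that the supremum is infinite for infinitely many $n$. Among these choose $n_1<n_2<\cdots$ so that the gaps $p_i:=n_{i+1}-n_i$ satisfy $L^2\alpha^{p_i-1}\le1/2$. Choose $g_i\in B_r$ with $\|T^{n_i}g_i\|_H\ge i$.

By (6), each map $R_i\phi:=g_i+T^{p_i}\phi$ is a $\frac12$-contraction, and $d(R_iv^*,v^*)\le r$. Hence, for $l\ge i$,

$$d(R_i\cdots R_lR_{l+1}v^*,\;R_i\cdots R_lv^*)\le2^{-(l-i+1)}r.$$

By completeness, $\zeta_i:=\lim_{l}R_i\cdots R_lv^*$ exists in $S$. By continuity of $R_i$,

$$\zeta_i=g_i+T^{p_i}\zeta_{i+1}.$$

Both summands are nonnegative, so $\zeta_i\ge g_i$ and $\zeta_i\ge T^{p_i}\zeta_{i+1}$. Since $T$ preserves order,

$$T^{n_1}\zeta_1\ge T^{n_2}\zeta_2\ge\dots\ge T^{n_i}\zeta_i\ge T^{n_i}g_i\quad\text{for every } i.$$

Thus $T^{n_1}\zeta_1\in S$ is unbounded on $H$, a contradiction. □

## 4. The model and main results

In this section a decision process consists of the following objects.

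**A1:** A measurable state space $X$ and, for each $x\in X$, a nonempty set $A(x)$ of actions.

**A2:** For each $x\in X$ and $a\in A(x)$, a real return $u(x,a)$ and a probability measure $q(\cdot|x,a)$ on $X$.

**A3:** A discount factor $\beta\in(0,1)$.

No further regularity is needed for the lower bounds. Whenever the integrals exist, put

$$T_u\phi(x):=\sup_{a\in A(x)}\Big(u(x,a)+\beta\int_X\phi(y)\,q(dy|x,a)\Big), \tag{8}$$

and let $M$ denote this operator for $u=0$. Both operators preserve order, and $M$ is subadditive and positively homogeneous. If $g$ depends only on the state, then $T_{u+g}\phi=g+T_u\phi$.

A measurable function $w:X\to[0,\infty)$ is a *$\gamma$-weight* if $Mw\le\gamma w$. When $w>0$, put $\|\phi\|_w:=\sup_x|\phi(x)|/w(x)$. The weighted norm method rests on the following observation. If $w>0$ is a $\gamma$-weight and $|u(x,a)|\le w(x)$, then all measurable $\phi,\psi$ of finite norm satisfy

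$$\|T_u\phi\|_w\le1+\gamma\|\phi\|_w,\qquad\|T_u\phi-T_u\psi\|_w\le\gamma\|\phi-\psi\|_w. \tag{9}$$

Our main results go in the opposite direction.

**Proposition 1:** *Let $u\ge0$. Let $S$ be a nonempty set of measurable functions $X\to[0,\infty)$, closed under addition and endowed with a complete metric. Suppose that $T_u$ maps $S$ into itself and satisfies* **B($\alpha$)**. *Then, for every $g\in S$ and $\gamma\in(\alpha,1)$, there is a $\gamma$-weight $w$ with*

$$w(x)\ge g(x)+u(x,a)\quad\text{for all } x\in X,\ a\in A(x).$$

*Moreover, $w$ is a linear combination of members of $S$ with positive coefficients.*

**Proof:** Write $T=T_u$. Choose $n$ so large that $2\gamma^{-n}L^2\alpha^{n-1}<1$, and choose an integer $k$ with $\gamma^{-n}\le k\le2\gamma^{-n}$. Lemma 1, applied to $g+Tg\in S$, gives $\zeta\in S$ with

$$\zeta=g+Tg+kT^n\zeta.$$

All terms are nonnegative. Hence $T^n\zeta\le\gamma^n\zeta$ and $\zeta(x)\ge g(x)+u(x,a)$. We pass from $n$ steps to one step in the usual way, by setting

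$$w:=\sum_{i=0}^{n-1}\gamma^{-i}T^i\zeta\ \ge\ \zeta.$$

Since $u\ge0$, we have $M\phi\le T\phi$ for $\phi\in S$. Therefore

$$Mw\le\sum_{i=0}^{n-1}\gamma^{-i}T^{i+1}\zeta=\gamma\big(w-\zeta+\gamma^{-n}T^n\zeta\big)\le\gamma w.\qquad\square$$

**Proposition 2:** *Let $V$ be a vector space of measurable real functions, integrable with respect to every $q(\cdot|x,a)$, and let $T_u$ map $V$ into itself. Let $h\in V$ satisfy $h>0$ and $|u(x,a)|\le h(x)$. Let $d$ be a complete metric on $V$ for which $V_+:=\{\phi\in V:\phi\ge0\}$ is closed. Assume one of the following:*

*(a) $d$ is translation invariant and $T_u$ is an $\alpha$-contraction;*

*(b) $T_{u+g}$ is an $\alpha$-contraction for every $g\in V$.*

*Then, for every $\gamma\in(\alpha,1)$ and $g\in V_+$, there is a $\gamma$-weight $w\in V$ with $w\ge g+h$. The operator $T_u$ is a $\gamma$-contraction of the Banach space $V_w$, defined as the $\|\cdot\|_w$-closure of $\{\phi\in V:\|\phi\|_w<\infty\}$ among the measurable functions.*

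**Proof:** Condition (a) implies (b). Under (b), the return $u+h$ is nonnegative, and $T_{u+h}$ maps the complete set $S=V_+$ into itself. It satisfies **B($\alpha$)** with $L=1$. Proposition 1, applied to $g+h$, gives the weight. By (9), $T_u$ maps $\{\phi\in V:\|\phi\|_w<\infty\}$ into itself, hence also its closure, and is a $\gamma$-contraction there. □

**Remark 2:** The weight belongs to $V$. In particular, if $V$ consists of continuous functions, then so does $V_w$. Convergence in the norm (2) implies pointwise convergence, and $F_m(X)$ contains the constants. Thus Proposition 2(a) applies to the models of Propositions 3 and 4 in Matkowski and Nowak (2011). Each of them can be treated by a weighted supremum norm, with an arbitrarily small loss in the coefficient.

**Remark 3:** Neither (5) nor the closedness of $V_+$ can be omitted. Let $X=N$, with a single action leading from $j$ to $j+1$. Then $M\phi(j)=\beta\phi(j+1)$, and every $\gamma$-weight satisfies

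$$w(j)\le w(1)(\gamma/\beta)^{j-1}. \tag{10}$$

First take $u=0$ and $S=\{\phi\ge0:\beta^j\phi(j)\to0\}$. Every iterate of $M$ has zero as its only fixed point in $S$. By Bessaga's theorem, (4) holds for some complete metric. Yet by (10), the function $\beta^{-j}/j$ in $S$ lies below no $\gamma$-weight with $\gamma<1$.

Next take $u(j)=h(j)=(2/\beta)^j$ and let $V$ consist of the real multiples of $h$. Then $T_u(th)=(1+2t)h$. The reals and the 2-adic numbers are isomorphic as vector spaces over the rationals. Transferring the 2-adic metric to $V$ gives a complete translation invariant metric for which $T_u$ is a $\frac12$-contraction. Again no $\gamma$-weight with $\gamma<1$ dominates $h$.

Propositions 1 and 2 do not cover metrics defined only on bounded sets of functions, since such sets need not be closed under addition. Nor do they cover contractions with a nonlinear comparison function.

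We now turn from the returns to the domain. The next result shows that the spaces $F_m(X)$ cannot in general be enlarged, either for $k=0$ or for $k=1$.

**Proposition 3:** *Let the assumptions of Proposition 1 hold, and let every member of $S$ be bounded on every $K_j$.*

*(a) Suppose that for each $x$ some $q(\cdot|x,a)$ is the point mass at $x$. Then there is a sequence $m$ such that $S\subset F_m(X)$ for every $c>1$.*

*(b) Suppose that $X=N$, that $K_j=\{1,\dots,j\}$, and that in each state $j$ some action leads surely to $j+1$. Then, for every $\gamma\in(\max\{\alpha,\beta\},1)$, there are $m$ and $c>1$ such that $S\subset F_m(X)$ and $\beta c\sup_jm_{j+1}/m_j=\gamma$.*

**Proof:** (a) Here $T_u^ng\ge\beta^ng$ for $g\in S$. By Lemma 2, $b(r,j):=\sup_{g\in B_r}\|g\|_j$ is finite. It is nondecreasing in both arguments. Put $m_j:=j+b(j,j)$. If $g\in B_r$, then $\|g\|_j\le m_j$ for all $j\ge r$, so the series (2) converges.

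(b) Choose $\gamma'$ with $\max\{\alpha,\beta\}<\gamma'<\gamma$. Put $m_j:=(\gamma'/\beta)^j$ and $c:=\gamma/\gamma'$. By Proposition 1, each $g\in S$ lies below a $\gamma'$-weight $w$. Since $\beta w(j+1)\le\gamma'w(j)$, we get $\|g\|_j\le w(1)m_j$, and (2) converges. □

## 5. Extensions to the space of all continuous functions

Proposition 3(a) leaves open whether other transition laws allow the growth restriction to be dropped altogether. We settle this for continuous models.

**C1:** $X$ is a metric space, the sets $K_j$ are compact, and their interiors cover $X$. The sets $A(x)$ are compact subsets of a separable metric space, and $x\mapsto A(x)$ is continuous. The map $(x,a)\mapsto\int_Xv(y)\,q(dy|x,a)$ is continuous for every continuous $v$ with compact support.

**C2:** For every compact $H\subset X$ there is a compact $H'$ such that $q(H'|x,a)=1$ for all $x\in H$ and $a\in A(x)$.

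Assumption **C1** is that of Matkowski and Nowak, and **C2** follows from it under either of their conditions D1 and D2. By Berge's maximum theorem, **C1** and **C2** imply that $T_u$ maps $C(X)$ into itself for every continuous $u$. They also give

$$\|T_u\phi-T_u\psi\|_H\le\beta\|\phi-\psi\|_{H'}. \tag{11}$$

Under **C1**, assumption **C2** is necessary for $T_u$ to act on $C(X)$. Indeed, if it fails for $H$, choose $x_i\in H$ and $a_i\in A(x_i)$ with $q(K_i|x_i,a_i)<1$. For sufficiently large $t_i$, the locally finite sum $\phi=\sum_it_i\operatorname{dist}(\cdot,K_i)$ makes $T_u\phi$ unbounded on $H$.

The decisive condition corresponds to $k=-1$ in (1).

**D0:** There is an increasing sequence of compact sets $H_j$, whose interiors cover $X$, such that $q(H_j|x,a)=1$ for all $j\in N$, $x\in H_{j+1}$ and $a\in A(x)$.

We write $C_+(X)$ for the set of nonnegative continuous functions, and *compact convergence* for uniform convergence on compact sets.

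**Proposition 4:** *Under* **C1** *and* **C2** *the following statements are equivalent.*

*(a)* **D0** *holds.*

*(b) There is a complete translation invariant metric on $C(X)$, inducing compact convergence, for which $T_u$ is a $\beta$-contraction for every continuous $u$.*

*(c) For some continuous $u$, the operator $T_u$ is a contraction for a complete metric on $C(X)$ in which convergence implies compact convergence.*

*(d) For some continuous $u\ge0$ and some $\alpha\in(0,1)$, the operator $T_u$ satisfies* **B($\alpha$)** *for a complete metric on $C_+(X)$.*

The metric in (c) may be tailored to a single return. The metric in (d) may induce any topology.

**Proof:** Assume (a) and define

$$d(\phi,\psi):=\max\Big\{\|\phi-\psi\|_{H_1},\ \sup_{j\ge2}\beta^{j-1}\min\{1,\|\phi-\psi\|_{H_j}\}\Big\}. \tag{12}$$

This is a complete translation invariant metric inducing compact convergence. Since $H_1\subset H_2$, the set $H_1$ is absorbing. So $\|T_u\phi-T_u\psi\|_{H_1}\le\beta d(\phi,\psi)$. For $j\ge2$, inequality (11) gives

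$$\beta^{j-1}\min\{1,\|T_u\phi-T_u\psi\|_{H_j}\}\le\beta\cdot\beta^{j-2}\min\{1,\|\phi-\psi\|_{H_{j-1}}\}\le\beta d(\phi,\psi).$$

This proves (b). Taking $u=0$ shows that (b) implies (c) and (d). We deduce (a) from either of these in three steps.

*Step 1.* We show that $C_+(X)$ is a union of sets $G_r$, $r\in N$, such that for each $r$ and each compact $H$,

$$\sup_{g\in G_r}\|M^ng\|_H<\infty\quad\text{for all sufficiently large } n. \tag{13}$$

Under (d) this follows from Lemma 2, because $0\le M^ng\le T_u^ng$.

Under (c), let $\alpha$ be the coefficient and $v^*$ the fixed point, and put $G_r:=\{g\in C_+(X):d(g,v^*)\le r\}$. Given $H$, there is $\epsilon>0$ such that $d(\phi,v^*)<\epsilon$ implies $\|\phi-v^*\|_H\le1$. So if $\alpha^nr<\epsilon$, then $T_u^ng\le v^*+1$ on $H$ for all $g\in G_r$. The function $h(x):=\max_{a\in A(x)}|u(x,a)|$ is continuous, and $M\phi\le T_u\phi+h$. By induction and subadditivity of $M$,

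$$0\le M^ng\le T_u^ng+\sum_{i=0}^{n-1}M^ih.$$

The last sum is continuous and does not depend on $g$, so (13) follows.

*Step 2.* With compact convergence, $C_+(X)$ is completely metrizable. By Baire's theorem, the closure of some $G_r$ has an interior point $g_0$ relative to $C_+(X)$. Hence there is a nonempty compact $K$ such that this closure contains $g_0+t\delta$ for all $t\ge0$, where $\delta:=\operatorname{dist}(\cdot,K)$.

By (11), $M$ is continuous for compact convergence, so the bound (13) extends to the closure of $G_r$. Since $0\le tM^n\delta\le M^n(g_0+t\delta)$ for every $t\ge0$, we conclude that, for each compact $H$,

$$M^n\delta=0\ \text{ on } H\quad\text{for all sufficiently large } n. \tag{14}$$

*Step 3.* For $n\ge0$ put

$$E_n:=\{x:M^l\delta(x)=0\text{ for all } l\ge n\}.$$

These sets are closed and increasing, and $E_0\subset K$ is compact. If $x\in E_{n+1}$ and $l\ge n$, then the nonnegative function $M^l\delta$ has integral zero under every $q(\cdot|x,a)$. Therefore $q(E_n|x,a)=1$ for $x\in E_{n+1}$. In particular, $E_0$ is absorbing. By (14), each $K_i$ is contained in some $E_{n_i}$.

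For compact $H$, let $\Gamma(H)$ be the closure of the union of the supports of the measures $q(\cdot|x,a)$ with $x\in H$ and $a\in A(x)$. As $X$ is separable, $\Gamma(H)$ has full measure for each of them. It is compact by **C2**, and $\Gamma$ preserves finite unions. The preceding paragraph gives $\Gamma(E_0)\subset E_0$ and $\Gamma^{n_i}(K_i)\subset E_0$. Define

$$H_j:=E_0\cup\bigcup\big\{\Gamma^t(K_i):\ i\in N,\ 0\le t\le n_i,\ i+n_i-t\le j\big\}.$$

Only indices $i\le j$ occur, so $H_j$ is compact. The sets $H_j$ increase, and $K_i\subset H_j$ for $j\ge i+n_i$. Hence their interiors cover $X$.

Consider a term $\Gamma^t(K_i)$ of $H_{j+1}$. If $t<n_i$, its image under $\Gamma$ is a term of $H_j$. If $t=n_i$, its image lies in $E_0$. Thus $\Gamma(H_{j+1})\subset H_j$, which is **D0**. □

**Remark 4:** In the treatment of (c) we used the fact that a contraction attracts balls uniformly. Uniform attraction of a neighborhood is the key condition in the converse theorem of Meyers (1967). Proposition 4 expresses the obstruction in terms of the transition law, and shows that it depends neither on the return nor on the discount factor.

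## 6. Applications to stochastic optimal growth

We return to the two one-sector models of Matkowski and Nowak. The state $x\in[0,\infty)$ is a capital stock, $a\in[0,x]$ is consumption, and $u(x,a)=U(a)$ with $U$ continuous. The shocks $\xi_t$ are independent and identically distributed in $[0,z]$, where $z>0$. Both models satisfy **C1** and **C2**.

**Example 3:** (*Multiplicative shocks*) Let $x_{t+1}=f(x_t-a_t)\xi_t$, where $f\ge0$ is continuous and nondecreasing and $f(y)/y\to0$ as $y\to\infty$. This includes Example 2 of Matkowski and Nowak.

Choose $y_1>0$ such that $zf(y)\le y/2$ for $y\ge y_1$, and put $H_j:=[0,2^{j-1}y_1]$. From a state in $H_{j+1}$, the next state is at most $zf(2^jy_1)\le2^{j-1}y_1$. So **D0** holds. The Bellman operator is therefore a $\beta$-contraction on all of $C(X)$ for the metric (12). This metric does not depend on $U$, and no space $F_m(X)$ has to be selected.

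**Example 4:** (*Additive shocks*) Let $x_{t+1}=(1+\rho)(x_t-a_t)+\xi_t$ with $\rho>0$. Fix $\sigma\in(0,1)$ and put

$$\kappa:=\beta(1+\rho)^\sigma.$$

If $\phi$ is nondecreasing, then so is $M\phi$, and $\beta\phi((1+\rho)x)\le M\phi(x)\le\beta\phi((1+\rho)x+z)$. For nondecreasing $U\ge0$, regarded as a function of the state, iteration gives

$$\beta^nU\big((1+\rho)^nx\big)\le M^nU(x)\le\beta^nU\big((1+\rho)^n(x+z/\rho)\big). \tag{15}$$

Suppose that the assumptions of Proposition 1 or 2 hold with coefficient $\alpha$, and let $\gamma\in(\alpha,1)$. Then there is a $\gamma$-weight $w\ge U$, so $M^nU\le\gamma^nw$. By (15) at $x=1$,

$$\beta^nU\big((1+\rho)^n\big)\le\gamma^nw(1)\quad\text{for all } n. \tag{16}$$

First let $U(a)=a^\sigma$, as in Example 3 of Matkowski and Nowak. Then (16) forces $\gamma\ge\kappa$, and hence $\alpha\ge\kappa$. Conversely, $(x+z/\rho)^\sigma$ is a continuous $\kappa$-weight dominating $U$. So when $\kappa<1$, the smallest coefficient over all the metrics covered by Propositions 1 and 2 is exactly $\kappa$. When $\kappa\ge1$, there is no such metric.

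Now let $\kappa=1$, and take the increasing utility

$$U(a)=\frac{a^\sigma}{\log^2(b+a)},\qquad b=e^{2/\sigma}.$$

By (15), $M^nU=O(n^{-2})$ uniformly on compact sets. Writing $\mathbf 0$ for the zero function, we have $T_u\mathbf0=U$, and by induction

$$0\le T_u^{n+1}\mathbf0-T_u^n\mathbf0\le M^nU.$$

Hence value iteration converges uniformly on compact sets. By (11), the limit is a continuous solution of the Bellman equation. On the other hand, the left side of (16) equals $1/\log^2(b+(1+\rho)^n)$, so (16) fails for every $\gamma<1$.

This model therefore has a continuous solution, obtained by value iteration, although no metric satisfies the assumptions of Proposition 1 or 2. Summability conditions of the kind just used appear in Martins-da-Rocha and Vailakis (2010) and Rincón-Zapatero (2024). The example shows that such conditions reach models that no change of metric within these two classes can reach.

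## References

Aliprantis, C.D., Border, K.C. (2006) Infinite Dimensional Analysis, 3rd edition. Springer, Berlin.

Banakh, T., Kubiś, W., Novosad, N., Nowak, M., Strobin, F. (2015) Contractive function systems, their attractors and metrization. Topological Methods in Nonlinear Analysis 46: 1029-1066.

Bessaga, C. (1959) On the converse of the Banach "fixed-point principle". Colloquium Mathematicum 7: 41-43.

Blackwell, D. (1965) Discounted dynamic programming. Annals of Mathematical Statistics 36: 226-235.

Boyd III, J.H. (1990) Recursive utility and the Ramsey problem. Journal of Economic Theory 50: 326-345.

Denardo, E.V. (1967) Contraction mappings in the theory underlying dynamic programming. SIAM Review 9: 165-177.

Hernández-Lerma, O., Lasserre, J.B. (1999) Further Topics on Discrete-Time Markov Control Processes. Springer, New York.

Kameyama, A. (2000) Distances on topological self-similar sets and the kneading determinants. Journal of Mathematics of Kyoto University 40: 601-672.

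Martins-da-Rocha, V.F., Vailakis, Y. (2010) Existence and uniqueness of a fixed point for local contractions. Econometrica 78: 1127-1141.

Matkowski, J., Nowak, A.S. (2011) On discounted dynamic programming with unbounded returns. Economic Theory 46: 455-474.

Meyers, P.R. (1967) A converse to Banach's contraction theorem. Journal of Research of the National Bureau of Standards 71B: 73-76.

Peng, C., Stachurski, J., Yeh, C.-H. (2026) A general theory of dynamic programming under long run discount conditions. arXiv:2612.38181.

Rincón-Zapatero, J.P. (2024) Existence and uniqueness of solutions to the Bellman equation in stochastic dynamic programming. Theoretical Economics 19: 1223-1260.

Rincón-Zapatero, J.P., Rodríguez-Palmero, C. (2003) Existence and uniqueness of solutions to the Bellman equation in the unbounded case. Econometrica 71: 1519-1555.

Rincón-Zapatero, J.P., Rodríguez-Palmero, C. (2009) Corrigendum to "Existence and uniqueness of solutions to the Bellman equation in the unbounded case". Econometrica 77: 317-318.

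van Hee, K.M., Wessels, J. (1978) Markov decision processes and strongly excessive functions. Stochastic Processes and their Applications 8: 59-76.

Wessels, J. (1977) Markov programming by successive approximations with respect to weighted supremum norms. Journal of Mathematical Analysis and Applications 58: 326-335.
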